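# A sharp threshold for local updates in distributed variational quantum eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum eigensolver can be spread over $Q$ processors by giving each a part of the Hamiltonian, letting it take $W$ gradient steps, and averaging the parameters. This scheme, QUDIO, loses accuracy as $W$ grows, and existing bounds describe the loss as gradual. We prove that for deep circuits and large local Hamiltonians it has a sharp onset $W_c$, determined by the joint numerical range of the parts. Below $W_c$, a warm start is driven to vanishing energy error per qubit. Above $W_c$, the ground state is unstable, and almost every convergent run ends in a macroscopic superposition with extensive error. At fixed frustration, $W_c$ is at most logarithmic in $Q$. It equals one exactly when a ground-state susceptibility diverges. For the critical Ising chain, two local updates thus produce an extensive error however small the learning rate, even starting from the exact ground state.

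## I. Introduction

The cost of a variational quantum eigensolver (VQE) is dominated by measuring the many terms of its Hamiltonian. Du, Qian and Tao [1] proposed dividing these terms among $Q$ processors. In their scheme, QUDIO, each processor performs $W$ local updates on its own terms, after which a server averages the parameters. A large $W$ saves communication but harms the result. They report an error of $0.9$ Ha for the hydrogen molecule at $W=8$, and a later study of LiH finds a clear gap from $W=8$ onward [2].

The available theory does not say where this damage begins. The guarantees for QUDIO and its relatives are upper bounds on gradient norms that deteriorate gradually with $W$ [1–3]. For the classical counterpart, federated averaging [4], the bias is understood for quadratic and strongly convex losses [5, 6], while nonconvex losses can produce cycles [7]. We therefore ask: *how many local updates can be made before the energy per qubit is affected at all, and what state is prepared after that?*

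We answer this question for deep circuits, where a single processor is known to find the ground state [8], so that failure can be attributed to the distributed scheme. First, we derive the map that one global step induces on quantum states. Second, we locate the threshold of this map exactly and show that crossing it creates macroscopic superpositions. Last, we relate the threshold to frustration and to quantum criticality. We know of no earlier threshold theorem for distributed VQE.

Several ingredients come from earlier work. You, Chakrabarti and Wu [8] showed that a deep VQE follows Riemannian gradient flow. That description does not determine the effect of averaging parameters, for which we use the parallel transport map from differential geometry [9]. The multiplier in Eq. (3) is the analogue of the one for quadratic losses [5]. We also borrow the convex-geometric view of phase transitions [10], weak measurement of macroscopic observables [11], and the saddle-avoidance argument of [12].

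Section II derives the map, Section III states the threshold theorem, Section IV evaluates the threshold, and Section V concludes. The proofs are in the appendices.

## II. QUDIO on deep circuits

Let $H=\sum_{i=1}^QH_i$ be a Hamiltonian on $N\ge3$ qubits, where node $i$ holds the real symmetric matrix $H_i$. We choose units with $\|H_i\|\le N$ and set $h_i=H_i/N$ and $D=2^N$. States are unit vectors in $\mathbb R^D$. The ansatz prepares $U(\theta)\psi_{\rm in}$, where
$$U(\theta)=e^{\theta_dG_d}\cdots e^{\theta_1G_1},\qquad G_l=-\mathrm iP_l/2 .$$
Each $P_l$ is a Pauli string with an odd number of $Y$ factors. The sequence $(G_l)$ is periodic and generates the Lie algebra $\mathfrak{so}(D)$. The initial angles are independent and uniform in $[0,2\pi)$.

Fix $\eta\in(0,1/2)$. One global step of QUDIO has three parts.

1. The server sends $\theta$ to all nodes.
2. Node $i$ takes $W$ exact gradient steps on $\langle H_i\rangle$ with learning rate $2(D-1)\eta/(Nd)$.
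3. The server averages the $Q$ parameter vectors in $\mathbb R^d$.

The learning rate is scaled so that a local update moves the state by $-\eta(h_i-\langle h_i\rangle)\psi$ to first order.

We now describe the limit $d\to\infty$. Write $a\wedge b=ab^T-ba^T$. Given a state $\psi$, set $Y_{i,0}=I$ and define, for $\tau\in[0,1]$,
$$\xi_{i,w}=-\eta\,\big(Y_{i,w-1}(1)^Th_iY_{i,w-1}(1)\psi\big)\wedge\psi,\qquad Y_{i,w}(\tau)=Y_{i,w-1}(\tau)e^{\tau\xi_{i,w}}. \tag{1}$$
Then let
$$Y'=\Big(\frac1Q\sum_iY_{i,W}'Y_{i,W}^T\Big)Y,\qquad Y(0)=I,\qquad \Phi(\psi)=Y(1)\psi . \tag{2}$$

**Theorem 1.** *Fix $N$ and $T$, and let $\psi_t^{(d)}$ be the output of the circuit after $t$ global steps. Almost surely,*
$$\max_{t\le T}\big\|\psi^{(d)}_t-\Phi^t(\psi^{(d)}_0)\big\|\to0\qquad\text{as }d\to\infty,$$
*uniformly over $\psi_{\rm in}$.*

The proof is in Appendix A. Uniformity over the input allows warm starts. From now on we study the orbits $\psi_t=\Phi^t(\psi_0)$.

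**Remark.** The variable $\tau$ is the fraction of the circuit traversed. The server averages generators at each depth, so $\Phi(\psi)$ is in general not an average of the nodes' output states.

## III. The threshold for local updates

### A. The definition of the threshold

We keep $Q$ fixed and let $N$ grow. The possible energies per qubit of the nodes form the joint numerical range
$$\mathcal C_N=\{(\operatorname{Tr}\rho h_1,\dots,\operatorname{Tr}\rho h_Q):\rho\text{ a density matrix}\}\subseteq[-1,1]^Q .$$
We make two assumptions.

**(A1)** Each $H_i$ is a combination of Pauli strings of bounded weight. The absolute coefficients of the strings acting on any one qubit have a bounded sum.

**(A2)** The sets $\mathcal C_N$ converge in Hausdorff distance to a compact set $\mathcal C$, on which $\sum_iy_i$ has a unique minimizer $x^*$.

The function $e(w)=\min_{y\in\mathcal C}w\cdot y$ is the limiting ground energy per qubit of $\sum_iw_iH_i$. Uniqueness of $x^*$ means that $e$ is differentiable at $\mathbf 1=(1,\dots,1)$, so (A2) excludes a first-order transition.

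Put $\kappa=1/N+\operatorname{dist}(\mathcal C_N,\mathcal C)$. Suppose the $H_i$ are periodic finite-range Hamiltonians on a chain. Cutting and joining chains shows that the ground energy of $\sum_iw_iH_i$ is $Ne(w)+O(|w|)$, and hence $\kappa=O(1/N)$.

The central quantity is
$$r_x(y)=\frac1Q\sum_{i=1}^Q\big(1-\eta(y_i-x_i)\big)^W. \tag{3}$$
In a state with sharply defined energies $x$, one global step multiplies a small admixture with energies $y$ by about $r_x(y)$. A node that prefers $y$ amplifies it exponentially in $W$, whereas the other nodes can at most reduce their contributions to zero. Allowing real $W$ in Eq. (3), we define
$$W_c=\sup\{W\ge1:\ r_{x^*}(y)\le1\text{ for all }y\in\mathcal C\}. \tag{4}$$
By the power-mean inequality, this set is a closed interval containing $1$. Geometrically, $W\le W_c$ says that $x^*$ is a farthest point of $\mathcal C$ from $x^*+\mathbf 1/\eta$ in the $\ell_W$ norm.

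### B. The behavior on both sides

Let $E_0$ be the ground energy and $\phi$ any real ground state. For a state $\psi$, define
$$\epsilon(\psi)=\frac{\langle H\rangle_\psi-E_0}{N},\qquad \sigma^2(\psi)=\sum_i\operatorname{Var}_\psi(h_i).$$
We call $\psi$ a *cat state* if $\sigma\ge c$ and $\epsilon\ge c$, with $c$ as in the theorem below. Some $H_i$ then has variance of order $N^2$ in a pure state, which is a standard criterion for a macroscopic superposition [13].

**Theorem 2.** *Assume (A1) and (A2), and fix $\eta$ and an integer $W\ge1$. There are constants $c,C>0$ such that the following hold for all large $N$.*

*(a) Suppose $W<W_c$.*

1. *If $\|\psi_0-\phi\|\le c$, then $\epsilon(\psi_t)\le C(1/t+\kappa)$ for $1\le t\le c\kappa^{-2}$.*
2. *For almost every $\psi_0$, if the orbit converges, its limit either satisfies $\epsilon\le C\kappa$ or is a cat state. If $\eta$ is below a constant depending only on $W$ and the family of Hamiltonians, the first alternative holds.*

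*(b) Suppose $W>W_c$.*

1. *For every $\delta\in(0,c)$ and $N\ge N_0(\delta)$, some $\psi_0$ with $\|\psi_0-\phi\|\le\delta$ evolves into a cat state within $C\log(1/\delta)$ global steps.*
2. *For almost every $\psi_0$, if the orbit converges, its limit is a cat state.*
3. *If no $H_i$ has a positive off-diagonal entry and $H$ is an irreducible matrix, then the orbit of $\phi$ itself reaches $\epsilon\ge c$.*

The proof is in Appendix B. The theorem has three consequences.

First, local updates below the threshold cost nothing per qubit. On a chain, the *total* error from a warm start is $O(1)$ throughout $N\le t\le cN^2$, even when each node's own optimum has an extensive error.

Second, a better start does not repair the failure above the threshold. Only a null set of initial states converges to a state of approximately correct energy.

Third, the failure above the threshold differs from the usual picture of client drift, in which the optimum is slightly displaced. Here a component macroscopically different from the ground state is amplified until it has constant weight.

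**Remark.** Theorem 1 transfers (a1), (b1) and (b3) to sufficiently deep finite circuits, with probability tending to one. Our learning rate is fixed, whereas the convergence bound of [1] lets it vanish as the number of global steps grows.

## IV. Evaluating the threshold

### A. Frustration and susceptibility

Two physical quantities control $W_c$:
$$\Delta=\max_i\Big(x_i^*-\min_{y\in\mathcal C}y_i\Big),\qquad \chi=\sup_{v\neq0}\frac{2\,[e(\mathbf 1)+v\cdot x^*-e(\mathbf 1+v)]}{|v|^2}.$$
The frustration $\Delta$ is the most energy per qubit that a node could gain by ignoring the others. The susceptibility $\chi$ measures the response of the ground energy to a reweighting of the nodes.

**Theorem 3.** *Assume (A2).*

1. *If $\Delta=0$, then $W_c=\infty$. Otherwise $W_c\le\ln Q/\ln(1+\eta\Delta)$.*
2. *$W_c>1$ if and only if $\chi<\infty$, and $W_c\ge2$ if and only if $\eta\chi\le1$.*
3. *If $W\ge2$ and $(W-1)(1+2\eta)^{W-2}\eta\chi\le1$, then $W_c\ge W$.*

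The proof is in Appendix C. In particular, $W_c=\Theta(1/\eta)$ as $\eta\to0$ whenever $\Delta>0$ and $\chi<\infty$.

### B. The transverse-field Ising chain

Split the periodic chain into its two commuting measurement groups,
$$H_1=-J\sum_jZ_jZ_{j+1},\qquad H_2=-\Gamma\sum_jX_j,\qquad J,\Gamma\in(0,1].$$
The exact solution [14] gives
$$e(w)=-\frac1\pi\int_0^\pi|w_1J+w_2\Gamma e^{\mathrm ip}|\,dp .$$
By dominated convergence, $e$ is differentiable at $\mathbf 1$ and $x_1^*=\partial_1e(\mathbf 1)>-J$. Thus (A2) holds and $\Delta>0$.

If $J\ne\Gamma$, then $e$ is smooth near $\mathbf 1$ and globally Lipschitz. Hence $\chi<\infty$ and $1<W_c<\infty$.

If $J=\Gamma$, take $v=(a,-a)$. Then $v\cdot x^*=0$ by symmetry, and for small $a>0$,
$$e(\mathbf 1)-e(\mathbf 1+v)=\frac{2J}\pi\int_0^\pi\Big(\sqrt{\cos^2\tfrac p2+a^2\sin^2\tfrac p2}-\cos\tfrac p2\Big)dp\ \ge\ c\,a^2\log\frac1a .$$
Therefore $\chi=\infty$ and $W_c=1$.

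The hypothesis of (b3) also holds. At criticality, for every $\eta$ and every $W\ge2$, QUDIO started in the exact ground state therefore develops an error proportional to $N$. The constant of proportionality depends on $\eta$ and may be small.

## V. Discussion and conclusion

For deep circuits, the number of harmless local updates is a thermodynamic property of the partition. Equation (4) computes it from the ground energies of reweighted Hamiltonians. A partition chosen only to reduce the number of measurement settings can leave no room for local updates, as the critical Ising chain shows.

Our results have limits. They assume exact gradients and a fully controllable ansatz, and we have not quantified the required depth, which we expect to be exponential in $N$. We have not proved that orbits converge, extended (a1) beyond $c\kappa^{-2}$ steps, or treated $W=W_c$. It also remains open whether stable cat states can exist below the threshold when $\eta$ is not small.

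## Appendix A: The proof of Theorem 1

Equip $\mathfrak{so}(D)$ with $\langle X,X'\rangle=\frac12\operatorname{Tr}X^TX'$, so that $a^TXb=\langle X,a\wedge b\rangle$. Let $U_l$ be the product of the first $l$ gates at the initial angles $\theta^0$, and put $B_l=U_l^TG_lU_l$. Then
$$U(\theta^0+\vartheta)=U_dS_d,\qquad S_l=e^{\vartheta_lB_l}\cdots e^{\vartheta_1B_1}.$$

*Isotropy.* Along each residue class modulo the period, $(U_l)$ is a random walk whose increments generate $SO(D)$. Its only stationary law is Haar measure [15]. A Feller chain on a compact metric space with a unique stationary law equidistributes almost surely [16]. Since the adjoint representation is irreducible, Schur's lemma gives, almost surely,
$$\frac1n\sum_{l\le n}B_l\langle B_l,X\rangle\to c_DX,\qquad c_D=\frac{D/8}{D(D-1)/2}=\frac1{4(D-1)}. \tag{5}$$

*Continuum description.* Say that $\vartheta$ *represents* a Lipschitz path $A:[0,1]\to\mathfrak{so}(D)$ if
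$$\sum_l\Big|\vartheta_l-\frac{\langle B_l,A(l/d)\rangle}{c_Dd}\Big|=o(1).$$
In that case $S_l=S(l/d)+o(1)$ uniformly in $l$, where $S'=AS$ and $S(0)=I$.

To see this, note that the $\ell_1$ error changes each product by $o(1)$, since the factors are orthogonal. Cut $[0,1]$ into $n$ equal intervals. By Eq. (5), the product over the interval starting at $\tau$ is $I+A(\tau)/n+O(n^{-2})+o(1)$. Now let $d\to\infty$ and then $n\to\infty$. The convergence is uniform over paths with bounded norm and Lipschitz constant.

*A local update.* We have $\partial_lS_d=S_dS_l^TB_lS_l$. With $z=S_d^TU_d^Th_iU_dS_d\psi_{\rm in}$, this gives
$$\partial_l\langle H_i\rangle=2N\big\langle B_l,\ S_l(z\wedge\psi_{\rm in})S_l^T\big\rangle .$$
The learning rate equals $\eta/(2c_DNd)$. Hence the updated parameters represent $A+S\xi S^T$, where $\xi=-\eta\,z\wedge\psi_{\rm in}$. The solution for this new path is $S(\tau)e^{\tau\xi}$.

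*Averaging.* After $W$ updates, node $i$ has a solution $S\hat Y_i$, where $\hat Y_i$ is a product of $W$ such exponentials. Its path is $A+S\hat Y_i'\hat Y_i^TS^T$. The averaged parameters represent the averaged path. Its solution is $S\hat Y$, where $\hat Y'=(Q^{-1}\sum_i\hat Y_i'\hat Y_i^T)\hat Y$.

Conjugation by $U_dS(1)$ turns $\xi,\hat Y_i,\hat Y$ into the matrices of Eqs. (1) and (2) for $\psi=U_dS(1)\psi_{\rm in}$, up to $o(1)$. The new output is therefore $\Phi(\psi)+o(1)$.

Initially $\vartheta=0$ represents $A=0$. All paths arising in $T$ global steps have uniformly bounded norms and Lipschitz constants, so induction completes the proof. ∎

## Appendix B: The proof of Theorem 2

We fix notation and state three lemmas in Appendix B.1, prove the theorem in B.2, and prove the lemmas in B.3–B.5.

### 1. Notation and lemmas

Constants $c,C$ may change from line to line and never depend on $N$. A polynomial is *separable* if $q(y)=\sum_iq_i(y_i)$, and we then write $q(h)=\sum_iq_i(h_i)$. Put
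$$R_x=r_x(h),\qquad \beta=\eta W/Q,\qquad \ell(y)=\sum_i(y_i-x_i^*).$$
For a state $\psi$, write
$$x=(\langle h_i\rangle_\psi)_i,\qquad u=\epsilon+\kappa,\qquad \omega=\sum_i\|(h_i-x_i^*)\psi\|^2=\sigma^2+|x-x^*|^2 .$$
Then $\ell(x)=\epsilon+O(\kappa)$. For separable $q$, Taylor expansion gives
$$\langle q(h)\rangle_\psi=q(x)+O(\sigma^2),\qquad q(h)\psi=q(x)\psi+O(\sigma). \tag{6}$$
At fixed degree, the implied constants are proportional to the largest coefficient of $q$.

The bases in Eq. (3) lie in $[1-2\eta,1+2\eta]$ and are positive. Bernoulli's inequality gives
$$r_x(y)\ge1-\beta\sum_i(y_i-x_i). \tag{7}$$
Since it holds term by term, it also holds as an operator inequality with $h$ in place of $y$.

**Lemma 1.** *For every state $\psi$ there is a separable polynomial $f_\psi$ of degree at most $W$ with the following properties. Here $F_\psi=f_\psi(h)$, and $C$ depends only on $Q$ and $W$.*

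1. *$\Phi(\psi)=F_\psi\psi$.*
2. *The coefficients of $f_\psi-r_x$ have modulus at most $C\eta^2\sigma^2$.*
3. *If $\Phi(\psi)=\psi$, the derivative of $\Phi$ on $\psi^\perp$ differs from $F_\psi|_{\psi^\perp}$ by at most $C\eta^2\sigma^2$ in Frobenius norm.*

**Lemma 2.** *There is a constant $C$, depending only on $Q$ and $W$, such that the following holds for almost every $\psi_0$. If the orbit converges to $\psi$, then either $C\eta^2\sigma^2\ge(1-2\eta)^W$, or the eigenvalues of $F_\psi$ satisfy*
$$\Big(\sum_j(\lambda_j-1)_+^2\Big)^{1/2}\le C\eta^2\sigma^2 . \tag{8}$$

**Lemma 3.** *For every state $\psi$ there is a random state $\tilde\psi$ such that, for every separable $q$,*
$$\mathbb E\,\sigma^2(\tilde\psi)\le C/N,\qquad |\langle q(h)\rangle_\psi-\mathbb E\,q(x(\tilde\psi))|\le C_q/N .$$
*In particular, $q\ge0$ on $\mathcal C$ implies $q(h)\succeq-C_q\kappa$.*

### 2. Proof details

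By (A2) and compactness, for each $\delta>0$ we have $|y-x^*|^2\le\delta+C_\delta\ell(y)$ on $\mathcal C$. Lemma 3 turns this into
$$\omega\le\delta+C_\delta u. \tag{9}$$
Thus $\omega(\phi)\to0$. Moreover, a constant lower bound on $\sigma$ implies one on $\epsilon$ for large $N$. To exhibit a cat state, it therefore suffices to bound $\sigma$ from below.

**Proof of (a).** Choose a real $W'\in(W,W_c)$. The quantity $r_{x^*}(y)$ is convex in the exponent. It equals $1-\eta\ell(y)/Q$ at exponent $1$ and is at most $1$ at exponent $W'$. Hence $r_{x^*}\le1-c\ell$ on $\mathcal C$ at exponent $W$.

At exponent $W'$ it is strongly convex in $y$, so the bound $r_{x^*}\le1$ also gives $|y-x^*|^2\le C\ell(y)$. By Lemma 3, every state satisfies
$$\omega\le Cu,\qquad 1-\langle R_{x^*}\rangle\ge cu-C\kappa. \tag{10}$$

In Steps 1–3 we assume $u\le\bar u$ for a small constant $\bar u$. We write $F=F_\psi$, $f=f_\psi$, $\psi'=F\psi$ and $g=\|\psi'-\psi\|$. Primed quantities refer to $\psi'$.

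*Step 1: a potential.* Define
$$V=\beta\ell(x)+1-\langle R_x\rangle_\psi .$$
Equation (7) gives $\langle R_x\rangle_\psi\ge1$, so $V\le Cu$. The map $z\mapsto\langle R_z\rangle_\psi$ is convex on $[-1,1]^Q$. By Eq. (6), its partial derivatives at $x$ are $\beta+O(\sigma^2)$. Therefore
$$\langle R_{x^*}\rangle_\psi\ge1-V-C\sigma^2|x-x^*|.$$
Equation (10) now yields $V\ge cu-C\kappa-Cu^{3/2}$. For a suitable $C_0$, the potential $\tilde V=V+C_0\kappa$ thus satisfies
$$cu\le\tilde V\le Cu. \tag{11}$$

*Step 2: approximate descent.* Lemma 1 gives $F\succeq cI$. Also $\langle F^2\rangle_\psi=1$ and $\langle F\rangle_\psi=1-g^2/2\in[0,1]$. Hence $g^2\le2\operatorname{Var}_\psi F\le C\sigma^2$. For independent samples $\lambda,\mu$ from the spectral measure of $F$ in $\psi$,
$$\langle F\rangle_{\psi'}-\langle F\rangle_\psi=\tfrac12\mathbb E(\lambda-\mu)^2(\lambda+\mu)\ge cg^2 .$$

Next, write $\psi'=\psi+(\psi'-\psi)$ and expand the expectation of $q(h)-\langle q(h)\rangle_\psi$ in $\psi'$. Equation (6) gives
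$$|\langle q(h)\rangle_{\psi'}-\langle q(h)\rangle_\psi|\le C_q\,\sigma g, \tag{12}$$
with $C_q$ proportional to the largest coefficient of $q$. In particular, $|x'-x|\le C\sigma g$ and $u'\le Cu$. Applying Eq. (12) to $f-r_x$, we obtain
$$\langle R_x\rangle_{\psi'}-\langle R_x\rangle_\psi\ge cg^2-C\sigma^3g .$$

By Eq. (12) again, the partial derivatives of $z\mapsto\langle R_z\rangle_{\psi'}$ at $x$ are $\beta+O(\sigma^2)$. Convexity gives
$$\langle R_{x'}\rangle_{\psi'}\ge\langle R_x\rangle_{\psi'}+\beta(\ell(x')-\ell(x))-C\sigma^3g .$$
Adding the last two inequalities, and using Young's inequality and $\sigma^2\le Cu$, we find
$$\tilde V'\le\tilde V-cg^2+Cu^3. \tag{13}$$

*Step 3: growth of low-energy components.* Equation (7) gives $r_x(x^*)-\langle R_x\rangle_\psi\ge V$. By Lemma 1 and Eq. (6), replacing $r_x$ by $f$ changes the left side by $O(u^{3/2})$. Hence
$$f(x^*)\ge1-g^2/2+cu-C\kappa. \tag{14}$$

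Expand $f$ around $x^*$. Its first derivatives there are $-\beta+O(\sqrt u)$. The remainder in $F$ has the form $\sum_i(h_i-x_i^*)q_i(h_i)(h_i-x_i^*)$ with bounded $q_i$. For any states $v,v'$, Eq. (10) then gives
$$\langle v,Fv'\rangle=f(x^*)\langle v,v'\rangle-\beta\langle v,\ell(h)v'\rangle+O\big(\sqrt{u(v)\,u}+\sqrt{u(v)\,u(v')}\big). \tag{15}$$

*Step 4: proof of (a1).* Let $a=\langle\phi,\psi\rangle$. We have $u(\phi)=\kappa$ and $\ell(h)\phi=O(\kappa)\phi$, so Eq. (15) gives
$$a'=f(x^*)a+O(\sqrt{\kappa u}).$$
Suppose $a\ge1/4$ and $u\ge C_1\kappa$, with $C_1$ large. Then Eq. (14) implies $a'-a\ge cu-g^2/2$. Since $a'-a\le g\le2$, it follows that $g\ge cu$. For small $\bar u$, Eqs. (11) and (13) now give
$$\tilde V'\le\tilde V-cg^2,\qquad \tilde V'\le\tilde V-c\tilde V^2,\qquad a'\ge a-g^2/2. \tag{16}$$

A sufficiently warm start has $a_0\ge1/2$ and $\tilde V_0$ below any prescribed constant. Let $t_1$ be the first time at which $u<C_1\kappa$. We verify the hypotheses of Eq. (16) for all $t<t_1$ by induction.

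- The potential decreases, so Eq. (11) and $u'\le Cu$ keep the next iterate in the region $u\le\bar u$.
- Summing Eq. (16) gives $\sum g_t^2\le C\tilde V_0$, which keeps $a_t\ge1/4$.

Consequently $\tilde V_t\le C/t$ for $1\le t\le t_1$.

At time $t_1$ we have $\tilde V\le C_2\kappa$. By Eq. (13), each later increase is $O(\kappa^3)$ as long as $\tilde V\le2C_2\kappa$. This bound therefore persists for $c\kappa^{-2}$ further steps, which proves (a1).

*Step 5: proof of (a2).* Let $\psi$ be a limit to which Lemma 2 applies. Its first alternative gives a cat state, so assume Eq. (8). By Eq. (7), $\langle\phi,R_x\phi\rangle\ge1+\beta\epsilon$. Together with Lemma 1 and Eq. (8), this gives
$$\epsilon\le C\eta\sigma^2, \tag{17}$$
where $C$ depends only on $Q$ and $W$. Thus either $\sigma\ge c$, and we are done, or $u\le\bar u$. In the latter case, Eq. (14) holds with $g=0$.

Fix $\nu=2^j$ and delete from $H$ all terms acting on the first $j$ qubits. This changes $H$ by $O(j)$ in norm and leaves a ground space of dimension at least $\nu$. Every state $v$ in that space has $u(v)\le C_\nu\kappa$.

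By Eqs. (14) and (15) and the min-max principle, $F$ has $\nu$ eigenvalues that are at least $1+cu-C_\nu\sqrt{\kappa u}$. Equations (8) and (10) imply
$$\sqrt\nu\,\big(cu-C_\nu\sqrt{\kappa u}\big)\le Cu .$$
The constants $c$ and $C$ do not depend on $\nu$. Choosing $c\sqrt\nu\ge2C$ gives $u=O(\kappa)$.

Finally, the inequality $|y-x^*|^2\le C\ell(y)$ concerns only $\mathcal C$. Hence $\sigma^2\le Cu$ holds with a constant independent of $\eta$. For small $\eta$, the first alternative of Lemma 2 is impossible because $\sigma^2\le Q$. Equation (17) then gives $\epsilon\le C\eta(\epsilon+\kappa)$, so $\epsilon\le\kappa$. ∎

**Proof of (b).** The continuous function $x\mapsto\max_{y\in\mathcal C}r_x(y)$ exceeds $1$ at $x^*$ because $W>W_c$. At any other $x\in\mathcal C$, Eq. (7) gives $r_x(x^*)\ge1+\beta\ell(x)>1$. By compactness, the function is at least $1+2\gamma$ on $\mathcal C$ for some $\gamma>0$.

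Jensen's inequality gives $\lambda_{\max}(R_x)\ge\max_{y\in\mathcal C_N}r_x(y)$. For large $N$, therefore,
$$\lambda_{\max}(R_x)\ge1+\gamma\qquad\text{for all }x\in\mathcal C_N\cup\mathcal C. \tag{18}$$

*Proof of (b1).* Apply Lemma 3 to a top eigenvector of $R_{x^*}$. Since $r_{x^*}$ is bounded, $r_{x^*}(x(\tilde\psi))\ge1+\gamma/2$ with probability at least $c$. Markov's inequality then yields a state $\zeta$ with
$$\sigma^2(\zeta)\le C/N,\qquad r_{x^*}(y)\ge1+\gamma/2,\qquad y=x(\zeta).$$
Necessarily $|y-x^*|\ge c$. Thus $\phi$ and $\zeta$ are joint eigenvectors of the $h_i$ up to $o(1)$, with separated eigenvalues, and $\langle\phi,\zeta\rangle=o(1)$.

Let $\psi_0$ be the normalization of $\phi+\delta\zeta/2$. For bounded $t$, Lemma 1 gives
$$\psi_t=a_t\phi+b_t\zeta+o(1),\qquad b_{t+1}=f_{\psi_t}(y)b_t,\qquad a_t^2+b_t^2=1+o(1).$$
It follows that
$$x(\psi_t)=x^*+b_t^2(y-x^*)+o(1),\qquad \sigma^2(\psi_t)=a_t^2b_t^2|y-x^*|^2+o(1).$$
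While $b_t$ is at most a small constant $b_*$, we therefore have $1+\gamma/4\le f_{\psi_t}(y)\le C$. Within $C\log(1/\delta)$ steps we reach $b_*<b_t\le Cb_*\le1/2$. At that time $\sigma\ge c$, with $c$ independent of $\delta$.

*Proof of (b2).* The first alternative of Lemma 2 gives $\sigma\ge c$ directly. The second, together with Lemma 1, gives $\lambda_{\max}(R_x)\le1+C\sigma^2$. Equation (18) again gives $\sigma\ge c$.

*Proof of (b3).* Each $I-h_i$ is entrywise nonnegative. In the basis consisting of $1$ and $(1-y_i)^j$ for $1\le j\le W$, all coefficients of $r_{x^*}$ are strictly positive. Choose $\alpha<1$ with $\alpha(1+\gamma)>1$. By Eq. (9) and Lemma 1, there is $c>0$ such that $\epsilon(\psi)<c$ implies $F_\psi\ge\alpha R_{x^*}$ entrywise.

The map $\Phi$ is odd, so by the Perron–Frobenius theorem we may take $\phi$ strictly positive. The matrix $R_{x^*}$ has a nonnegative unit top eigenvector $v$. If $\epsilon(\psi_t)<c$ for all $t$, then
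$$1\ge\langle v,\psi_t\rangle\ge\big(\alpha(1+\gamma)\big)^t\langle v,\phi\rangle\to\infty,$$
which is a contradiction. ∎

### 3. Proof of Lemma 1

Let $\Psi$ be the matrix with columns $\psi$ and $h_i^j\psi$ for $1\le i\le Q$ and $1\le j\le W$. Let $M=\Psi^T\Psi$.

Matrices of the form $I+\Psi Z\Psi^T$ are closed under transposition and multiplication, with product coefficient $Z_1+Z_2+Z_1MZ_2$. The solution of $Y'=\Psi\Xi(\tau)\Psi^TY$ with $Y(0)=I$ has the same form, where $Z'=\Xi+\Xi MZ$ and $Z(0)=0$.

By induction on $w$, the matrices $\xi_{i,w}$ and $Y_{i,w}-I$ have the form $\Psi Z\Psi^T$ and involve only the columns $\psi,\dots,h_i^w\psi$. Indeed, the only action of $h_i$ in Eq. (1) is to shift columns of degree below $w$. Consequently,
$$\Phi(\psi)=\Psi\,k(M,\eta),$$
where $k$ is a real-analytic function determined by $Q$ and $W$ alone. In particular, $k$ does not depend on the dimension. We take $k$ as the coefficient vector of $f_\psi$, which proves part 1.

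Expand $k=k_0+\eta k_1(M)+\eta^2k_2(M,\eta)$. Equations (1) and (2) give
$$\Psi k_0=\psi,\qquad \Psi k_1=-\frac WQ\sum_i\big(\langle\psi,\psi\rangle h_i\psi-\langle\psi,h_i\psi\rangle\psi\big).$$
Let $M(x)$ be the Gram matrix that a joint eigenvector with eigenvalues $x$ would have. By Eq. (6), the components of $h_i^j\psi$ along and orthogonal to $\psi$ are $x_i^j+O(\sigma^2)$ and $O(\sigma)$. Thus $M=M(x)+O(\sigma^2)$. Since $k_1(M)=k_1(M(x))$ and all entries of $M$ lie in $[-1,1]$,
$$k(M,\eta)=k(M(x),\eta)+O(\eta^2\sigma^2).$$

To identify $k(M(x),\eta)$, apply Eqs. (1) and (2) in dimension two, with $h_i=\operatorname{diag}(x_i,y_i)$ and $\psi=(\cos\alpha,\sin\alpha)$. All rotations commute. A local update sends $\alpha$ to $\alpha-\eta(y_i-x_i)\sin\alpha\cos\alpha$, and $\Phi$ averages the resulting angles.

The second component of $\Phi(\psi)$ is thus $r_x(y)\alpha+O(\alpha^2)$. It also equals $f_\psi(y)\sin\alpha$. Letting $\alpha\to0$ for arbitrary $y$ shows that $k(M(x),\eta)$ is the coefficient vector of $r_x$. This proves part 2.

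At a fixed point, both $F_\psi$ and the derivative of $\Phi$ preserve $\psi^\perp$. Let $\Pi$ be the projection onto that space. Their difference sends $v\perp\psi$ to $\Pi\Psi\,\partial_vk$. The contribution of $k_1$ is parallel to $\psi$ and is removed by $\Pi$.

For the remaining term, $\|\Pi\Psi\|\le C\sigma$. Also $\|\partial_vM\|\le C\sigma\|v\|$, because each $h_i^jh_{i'}^{j'}\psi$ is within $C\sigma$ of a multiple of $\psi$. The difference therefore has norm at most $C\eta^2\sigma^2$ and rank at most $QW$. This proves part 3. ∎

### 4. Proof of Lemma 2

The map $\Phi$ is real-analytic on the sphere. Letting $\eta$ decrease to $0$ deforms it to the identity, so it is surjective. By Sard's theorem, its Jacobian does not vanish identically, and by analyticity it vanishes only on a null set. Preimages of null sets are therefore null.

A limit $\psi$ is a fixed point. If the first alternative of the lemma fails, then Lemma 1 and $R_x\succeq(1-2\eta)^W$ show that the derivative at $\psi$ is invertible.

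Suppose this derivative has an eigenvalue of modulus greater than $1$. The center-stable manifold theorem [17, Theorem III.7] gives a neighborhood of $\psi$ such that the points whose forward orbits remain in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover all fixed points of this kind. An orbit converging to one of these points eventually enters one of the corresponding null sets. Its initial state therefore lies in a null set.

For the remaining initial states, all eigenvalues $\mu_j$ of the derivative satisfy $|\mu_j|\le1$. Kahan's inequality [18] states that the eigenvalues of a Hermitian matrix $A$ and an arbitrary matrix $B$ can be matched so that
$$\sum_j|\lambda_j-\mu_j|^2\le2\|A-B\|_F^2.$$
Apply it on $\psi^\perp$ and use Lemma 1. The remaining eigenvalue of $F_\psi$ is $1$, so Eq. (8) follows. ∎

### 5. Proof of Lemma 3

By (A1), the commutators $[H_i,H_j]$ and $[H_i,[H_i,H_j]]$ have norm $O(N)$. The Leibniz rule gives $\|[h_i,[h_i,q(h)]]\|\le C_q/N^2$.

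Measure $h_1,\dots,h_Q$ in turn with the real Kraus operators
$$K_{i,z}=(N/2\pi)^{1/4}\exp\big(-N(h_i-z)^2/4\big),\qquad z\in\mathbb R .$$
Let $z_i$ be the outcomes and $\tilde\psi$ the final state. In the Heisenberg picture, the $i$-th measurement acts as
$$X\mapsto\mathbb E\,e^{\mathrm ish_i}Xe^{-\mathrm ish_i},\qquad s\sim\mathcal N(0,N/4).$$
This map is a contraction and changes $X$ by at most $\frac N8\|[h_i,[h_i,X]]\|$. Any sequence of at most $Q$ such measurements therefore changes the expected value of $q(h)$ by at most $C_q/N$.

Immediately after the $i$-th measurement, $\mathbb E\langle(h_i-z_i)^2\rangle=1/N$. Conditional on the outcomes so far, the later measurements change this quantity by at most $C(1+|z_i|)/N$. Hence $\mathbb E\,\sigma^2(\tilde\psi)\le C/N$.

Equation (6), applied to $\tilde\psi$, gives the second estimate of the lemma. The last claim follows because $x(\tilde\psi)$ lies within $\kappa$ of $\mathcal C$. ∎

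## Appendix C: The proof of Theorem 3

If $\Delta=0$, every base in $r_{x^*}(y)$ is at most $1$, so $W_c=\infty$. Otherwise some $y\in\mathcal C$ has $r_{x^*}(y)\ge(1+\eta\Delta)^W/Q$. This proves part 1.

For $\chi'>0$, the inequality $\chi\le\chi'$ says that
$$\ell(y)+v\cdot(y-x^*)+\chi'|v|^2/2\ge0\qquad\text{for all }y\in\mathcal C,\ v\in\mathbb R^Q .$$
Minimizing over $v$ shows that $\chi$ is the least constant for which $|y-x^*|^2\le2\chi\ell(y)$ on $\mathcal C$.

For real $W\ge1$, Taylor's theorem gives numbers $t_i\in[1-2\eta,1+2\eta]$ with
$$r_{x^*}(y)=1-\beta\Big(\ell(y)-\frac{\eta(W-1)}2\sum_it_i^{W-2}(y_i-x_i^*)^2\Big).$$
If $r_{x^*}\le1$ on $\mathcal C$ for some $W>1$, this forces $\chi<\infty$. Conversely, if $\chi<\infty$, the bracket is nonnegative on $\mathcal C$ for $W$ close to $1$. At $W=2$, it is nonnegative on $\mathcal C$ exactly when $\eta\chi\le1$. This proves part 2. For $W\ge2$, the bound $t_i^{W-2}\le(1+2\eta)^{W-2}$ gives part 3. ∎
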